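\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsfonts}
\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\ind}{{\mathbb{I}}}
\newtheorem{Thm}{Theorem}
\newtheorem{remk}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\LARGE\bf Sharp conditions for the Kozachenko--Leonenko entropy estimates under optional stopping\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.5cm

{\small
\noindent{\bf Abstract} For densities with finite entropy and a finite logarithmic moment, we determine when the Kozachenko--Leonenko estimates remain consistent in mean along all sequences of bounded stopping times $\tau_n\geq n$. Let $\rho$ be the distance between two independent observations and $G(t)=t\log^+t$. Asymptotic unbiasedness is preserved if and only if $G(|\log\rho|)$ is integrable. Under a finite second logarithmic moment, $L^2$-consistency is preserved if and only if $G(\log^2\rho)$ is integrable over $\{\rho<1\}$. Thus the function $G$ of Bulinski and Dimitrov, which is dispensable for nonrandom sample sizes, gives the exact boundary under stopping. When a criterion fails, we find the asymptotics, with the constant, of the largest bias or mean square error attainable with at most $m$ observations. For $L^p$-consistency with $p>1$, $p\neq2$, stopping requires no additional condition.}

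\vskip0.2cm
\noindent
{\small {\bf Key words} Shannon differential entropy; Kozachenko--Leonenko estimates; optional stopping; lower bounds; maximal inequalities; class $L\log L$}
\vskip0.2cm
\noindent
{\bf MR (2020) Subject Classification} 60F25, 60G40, 62G20, 62L12

\section{Introduction}

The differential entropy of a random vector $\xi$ with a density $f$ in $\mathbb{R}^d$ is
$$
H=-\int_{\mathbb{R}^d}f(x)\log f(x)\,dx.
$$
L.F.Kozachenko and N.N.Leonenko \cite{KL} proposed an estimate $H_N$ of $H$ built from the nearest neighbor distances among $N$ independent copies of $\xi$. For densities with some regularity, convergence rates and limit laws are obtained in \cite{BSY}, \cite{DF}, \cite{JGH}. The book \cite{BiD} gives a general account of the method.

A.Bulinski and D.Dimitrov \cite{BD1} proved asymptotic unbiasedness and $L^2$-consistency of $H_N$ without smoothness assumptions. Two of their hypotheses concern local maximal and minimal functions of $f$. The third asks for slightly more than the integrability of $G(|\log\rho|)$, or of $G(\log^2\rho)$ in the $L^2$ case. Here $G(t)=t\log^+t$ and $\rho$ is the distance between two observations. The function $G$ enters their proof as a test function for uniform integrability, and later work removed it. In \cite{BD2} the same authors replaced the factor $\log t$ by any iterated logarithm. L.Devroye and L.Gy\"orfi \cite{DG} showed that, for finite $H$, one has $\e|H_N-H|\to0$ exactly when $\e\log^+\|\xi\|<\infty$. They also proved almost sure convergence for bounded $\xi$.

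These results on convergence in mean concern nonrandom $N$. They give no control of the bias or the risk when the observer looks at the data before deciding to stop. For sample means of i.i.d.\ variables $\eta_i$ the matter is classical. The supremum of their absolute values is integrable if $\e G(|\eta_1|)<\infty$ (J.Marcinkiewicz and A.Zygmund \cite{MZ}) and only then (D.L.Burkholder \cite{Bu}). B.J.McCabe and L.A.Shepp \cite{MS} and B.Davis \cite{Da} showed that a stopping rule already detects the failure. Randomly stopped $U$-statistics are studied in \cite{PL}. We do not know of corresponding results for $H_N$.

We show that both theorems of \cite{BD1} can be strengthened to convergence of $\sup_{N\geq n}|H_N-H|$ under weaker hypotheses, and we find exactly how far these hypotheses can be weakened. Within the class of densities of \cite{DG}, stopping imposes an extra condition for $L^p$-consistency at just two exponents, $p=1$ and $p=2$. At $p=1$ the condition is the endpoint case of the first integral condition of \cite{BD1}, and the obstruction is one remote observation. At $p=2$ it is the part of the second endpoint condition that comes from $\rho<1$, and the obstruction is one very close pair. This second phenomenon has no counterpart for sample means. If the relevant integral diverges, its truncation gives the exact asymptotics of the worst bias or mean square error.

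The stopping rule for $p=1$ is adapted from \cite{MS} and \cite{Da}. The upper bounds use the bounded differences inequality \cite{McD}, applied to nearest neighbor entropy estimates earlier, e.g., in \cite{PPS}. They also use a version for matchings of the inequality of J.Hoffmann-J{\o}rgensen \cite{HJ}.

Section 2 contains the statements. The bias is treated in Section 3, and the mean square error and other moments in Section 4. The lemmas are proved in the Appendix.

\section{Main results}

Let $X_1,X_2,\ldots$ be independent copies of $\xi$. Write $\rho(x,y)=\|x-y\|$ for the Euclidean distance, $B(x,r)$ for a closed ball, $V_d$ for the volume of $B(0,1)$ and $\gamma$ for the Euler constant. Put $a^+:=\max\{a,0\}$. For $N\geq2$ let $\rho_i(N):=\min\{\rho(X_i,X_j):j\leq N,\ j\neq i\}$ and
$$
H_N:=\log c_N+\frac dN\sum_{i=1}^N\log\rho_i(N),\qquad c_N:=V_de^{\gamma}(N-1).
$$
Large and small distances are measured by
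$$
Y_i:=\log^+\|X_i\|,\qquad \lambda(x,y):=\log^+\frac1{\rho(x,y)},\qquad L_{ij}:=\lambda(X_i,X_j).
$$
We abbreviate $Y:=Y_1$ and $L:=L_{12}$. Our standing assumption is
\begin{equation}
\int_{\mathbb{R}^d}f(x)\log^+f(x)\,dx<\infty,\qquad \e Y<\infty. \tag{D}
\end{equation}
It is equivalent to finiteness of both $H$ and $\e Y$. Indeed, $f\log^+(1/f)\leq g+f\log(1/g)$ for $g(x)=(1+\|x\|)^{-d-1}$. Hence Theorem 2 of \cite{DG}, quoted in the Introduction, shows that (D) implies
\begin{equation}\label{DG}
\e|H_N-H|\to0,\quad N\to\infty.
\end{equation}

For comparison we recall the functionals of \cite{BD1}. Let $M_f(x,R)$ and $m_f(x,R)$ be the supremum and the infimum, over $0<r\leq R$, of the average of $f$ on $B(x,r)$. Set
\begin{gather*}
Q_f(\varepsilon,R):=\e M_f^{\varepsilon}(\xi,R),\qquad T_f(\varepsilon,R):=\e\, m_f^{-\varepsilon}(\xi,R),\\
K_f(\varepsilon):=\int\Big(\int G(|\log\rho(x,y)|)f(y)\,dy\Big)^{1+\varepsilon}f(x)\,dx,
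\end{gather*}
and define $K_{f,2}(\varepsilon)$ in the same way with $\log^2\rho$ in place of $|\log\rho|$. According to \cite{BD1}, if $Q_f$, $T_f$ and $K_f$ are finite for some positive $\varepsilon$ and $R$, then $\e H_N\to H$. With $K_{f,2}$ in place of $K_f$ one has $\e(H_N-H)^2\to0$.

For $m\in\{2,3,\ldots,\infty\}$ put $\ell_m(t):=\log^+\min\{t,m\}$ and $G_m(t):=t\ell_m(t)$, so that $G_\infty=G$. Introduce the truncated functionals
\begin{align*}
\kappa_1(m)&:=\iint G_m(|\log\rho(x,y)|)f(x)f(y)\,dx\,dy,\\
\kappa_2(m)&:=\iint_{\rho(x,y)<1}G_{m^2}(\log^2\rho(x,y))f(x)f(y)\,dx\,dy=2\,\e L^2\ell_m(L).
\end{align*}
Thus $\kappa_1(\infty)=K_f(0)$, and $\kappa_2(\infty)$ is the contribution of the set $\{\rho<1\}$ to $K_{f,2}(0)$.

Stopping times refer to the filtration $\sigma(X_1,\ldots,X_N)$. For integers $2\leq n\leq m$ let $\mathcal{T}(n,m)$ be the set of stopping times with values in $\{n,\ldots,m\}$. The largest bias and the largest mean square error are
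$$
b(n,m):=\sup_{\tau\in\mathcal{T}(n,m)}(\e H_\tau-H),\qquad v(n,m):=\sup_{\tau\in\mathcal{T}(n,m)}\e(H_\tau-H)^2.
$$
The sign $\sim$ means that the ratio of the two sides tends to 1.

\begin{Thm}\label{th1}
Assume {\normalfont (D)}.

$1)$ If $\kappa_1(\infty)<\infty$, then $\e\sup_{N\geq n}|H_N-H|\to0$ as $n\to\infty$.

$2)$ If $\kappa_1(\infty)=\infty$, then, for each fixed $n\geq2$,
$$
b(n,m)\sim\e\max_{n\leq N\leq m}|H_N-H|\sim\frac d2\,\kappa_1(m)\to\infty,\quad m\to\infty.
$$
\end{Thm}

\begin{Thm}\label{th2}
Assume {\normalfont (D)} and $\e Y^2<\infty$. Then $\e(H_N-H)^2\to0$ as $N\to\infty$, and the following statements hold.

$1)$ If $\kappa_2(\infty)<\infty$, then $\e\sup_{N\geq n}(H_N-H)^2\to0$ as $n\to\infty$.

$2)$ If $\kappa_2(\infty)=\infty$, then, for each fixed $n\geq2$,
$$
v(n,m)\sim\e\max_{n\leq N\leq m}(H_N-H)^2\sim2d^2\kappa_2(m)\to\infty,\quad m\to\infty.
$$
\end{Thm}

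No other exponent is exceptional.

\begin{Thm}\label{th3}
Assume {\normalfont (D)} and let $p>1$.

$1)$ If $\e|\log\rho(X_1,X_2)|^p<\infty$ and $p\neq2$, then $\e\sup_{N\geq n}|H_N-H|^p\to0$ as $n\to\infty$.

$2)$ If $\e|\log\rho(X_1,X_2)|^p=\infty$, or equivalently $\e Y^p+\e L^p=\infty$, then $\e|H_N|^p=\infty$ for every $N\geq2$.
\end{Thm}

Call a sequence $(\tau_n)$ {\it admissible} if each $\tau_n$ is a bounded stopping time and $\tau_n\geq n$. The three theorems immediately give the following criteria.

\begin{cor}\label{cor1}
Assume {\normalfont (D)}. One has $\e H_{\tau_n}\to H$ for all admissible sequences if and only if $K_f(0)<\infty$. One has $\e(H_{\tau_n}-H)^2\to0$ for all admissible sequences if and only if $\e Y^2<\infty$ and $\kappa_2(\infty)<\infty$. If a criterion fails, the corresponding expectation tends to $+\infty$ along some admissible sequence.
\end{cor}

\begin{remk}
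{\normalfont The hypotheses of Theorems 1 and 2 of \cite{BD1} imply those of statement 1) in our Theorems \ref{th1} and \ref{th2}, respectively. Indeed, $f\leq M_f(\cdot,R)$ almost everywhere, so $\int f^{1+\varepsilon}dx\leq Q_f(\varepsilon,R)$. The Lyapunov inequality allows one to pass from $\varepsilon$ to $0$ in $K_f$ and $K_{f,2}$, and the required moments of $Y$ are then finite by \eqref{geom} below. The functional $T_f$ is not needed.}
\end{remk}

Even when the assumptions on $Q_f$ and $T_f$ are kept, no function of smaller order can replace $G$ in Theorem \ref{th1}. This applies in particular to the functions with iterated logarithms used in \cite{BD2}. In the next two statements $\Theta$ is a nonnegative locally bounded Borel function on $[0,\infty)$.

\begin{cor}\label{cor2}
Let $\Theta(t)=o(G(t))$ as $t\to\infty$. In each dimension there is a bounded density satisfying {\normalfont (D)} for which $Q_f(\frac12,1)$, $T_f(\frac12,1)$ and $\e\Theta(|\log\rho(X_1,X_2)|)$ are finite, while $\e H_{\tau_n}\to\infty$ for an admissible sequence.
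\end{cor}

For Theorem \ref{th2} the best integrability condition on $f$ that can replace $Q_f<\infty$ is $L\log L(\log\log L)^{1/2}$. Put $\Psi(t):=t\sqrt{\log(e+t)}$.

\begin{cor}\label{cor3}
$1)$ If $\e Y^2<\infty$ and $\int f\,\Psi(\log^+f)\,dx<\infty$, then $\e\sup_{N\geq n}(H_N-H)^2\to0$.

$2)$ Let $\Theta(t)=o(\Psi(t))$ as $t\to\infty$. In each dimension there is a density with bounded support, finite entropy and $\int f\,\Theta(\log^+f)\,dx<\infty$ such that $\e(H_N-H)^2\to0$, while $\e(H_{\tau_n}-H)^2\to\infty$ for an admissible sequence.
\end{cor}

\begin{cor}\label{cor4}
Fix $n\geq2$. As $m\to\infty$, one has $b(n,m)=o(\log m)$ under {\normalfont (D)}, and $v(n,m)=o(\log m)$ if also $\e Y^2<\infty$. For any positive sequence $\delta_m\to0$, each of these assertions fails for some density if $o(\log m)$ is replaced by $O(\delta_m\log m)$.
\end{cor}

\begin{remk}
{\normalfont If $f$ has bounded support and finite entropy, then $\kappa_1(\infty)<\infty$ by Lemma \ref{l4} below, so $\sup_N|H_N|$ is integrable. By \cite{Bu}, the same property of the average $-\frac1N\sum_{i\leq N}\log f(X_i)$ requires $\e G(|\log f(\xi)|)<\infty$. In this respect $H_N$ is more stable than the average that uses the true density.}
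\end{remk}

\section{Proof of Theorem 1}

Condition (D) is assumed throughout. The letter $C$ denotes finite constants that may depend on $f$, $d$ and any displayed subscript, but not on $N$ or $m$. We discard the null event on which two interpoint distances coincide or one of them vanishes. The triangle inequality gives
\begin{equation}\label{geom}
\begin{gathered}
\log^+\rho(X_i,X_j)\leq\max\{Y_i,Y_j\}+1,\\
\log\rho(X_i,X_j)\geq Y_j-1\quad\text{if }\ Y_j>Y_i+1.
\end{gathered}
\end{equation}
Put $\alpha_j(t):=\frac tj\,\ind\{t>j\}$. Comparing a harmonic sum with an integral we get, for each integer $k\geq0$,
\begin{equation}\label{harm}
\Big|\sum_{k<j\leq m}\alpha_j(t)-G_m(t)\Big|\leq C_kt,\qquad t\geq0,\quad 2\leq m\leq\infty.
\end{equation}

The proof has four steps. Steps 1 and 2 also serve for the other two theorems. Step 3 gives the upper bound and Step 4 the lower bound.

\vskip0.3cm
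{\it Step 1}. We decompose $H_N$ and show that $H_N\to H$ a.s. Let $a_N:=N^{1/4}$ and $\varphi_N(u):=\max\{-a_N,\min\{u,a_N\}\}$. Then
\begin{equation}\label{dec}
H_N=\widetilde H_N+dU_N-dW_N,
\end{equation}
where
\begin{gather*}
\widetilde H_N:=\log c_N+\frac dN\sum_{i=1}^N\varphi_N(\log\rho_i(N)),\\
U_N:=\frac1N\sum_{i=1}^N(\log\rho_i(N)-a_N)^+,\qquad W_N:=\frac1N\sum_{i=1}^N(-\log\rho_i(N)-a_N)^+.
\end{gather*}
Let $\Gamma_N$ be the undirected graph on $\{1,\ldots,N\}$ in which each $i$ is joined to the index of the nearest neighbor of $X_i$.

\begin{Lem}\label{l1}
There is an integer $D=D(d)$ such that all degrees in $\Gamma_N$ are at most $D$ and
$$
\p(|\widetilde H_N-\e\widetilde H_N|>t)\leq2\exp\Big\{-\frac{t^2\sqrt N}{8d^2D^2}\Big\},\qquad t>0,\ N\geq2.
$$
\end{Lem}

Small distances are controlled by the function $h(x):=\frac2d\log^+f(x)$.

\begin{Lem}\label{l2}
For all $y\in\mathbb{R}^d$ and $s\geq0$,
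\begin{gather}
\p\big(\lambda(\xi,y)>\max\{s,h(\xi)\}\big)\leq2V_de^{-ds/2},\label{s1}\\
\p(\lambda(\xi,y)>s)\leq\psi(s):=\p(h(\xi)>s)+2V_de^{-ds/2},\label{s2}\\
\p(L>s)\leq\p(h(\xi)>s)^2+4V_de^{-ds/2}.\label{s3}
\end{gather}
Under {\normalfont (D)}, the function $\psi$ is integrable on $(0,\infty)$, the function $s\psi(s)$ is bounded and vanishes at infinity, and $\e L^2<\infty$.
\end{Lem}

Let $X_{i_0}$ have the smallest norm among $X_1,\ldots,X_N$. For $i\neq i_0$ one has $\rho_i(N)\leq2\|X_i\|$, and $\rho_{i_0}(N)\leq2\max\{\|X_1\|,\|X_2\|\}$. Since $a_N\geq1$, it follows that
\begin{equation}\label{U}
U_N\leq\frac{Y_1+Y_2}N+\frac1N\sum_{i=1}^N(Y_i+1-a_N)^+\leq Y_1+Y_2+\frac1N\sum_{i=1}^NY_i.
\end{equation}
The series $\sum_NN^2e^{-da_N/2}$ converges. By \eqref{s1} and the Borel--Cantelli lemma, a.s.\ for all large $N$,
\begin{equation}\label{BC}
(L_{ij}-a_N)^+\leq(h(X_i)-a_N)^+\quad\text{for all distinct }i,j\leq N.
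\end{equation}
For such $N$ we have $W_N\leq\frac1N\sum_{i\leq N}(h(X_i)-a_N)^+$.

If $\eta_i$ are i.i.d.\ and integrable, then $\frac1N\sum_{i\leq N}(\eta_i-a_N)^+\to0$ a.s. Indeed, by the strong law of large numbers the upper limit is at most $\e(\eta_1-a)^+$ for every $a$. Hence $U_N\to0$ and $W_N\to0$ a.s.

Lemma \ref{l1} gives $\sum_N\e|\widetilde H_N-\e\widetilde H_N|^p<\infty$ for each $p>4$. In particular, $\widetilde H_N-\e\widetilde H_N\to0$ a.s., and so $H_N-\e\widetilde H_N\to0$ a.s. Now \eqref{DG} forces $\e\widetilde H_N\to H$. We conclude that
\begin{equation}\label{as}
H_N\to H\ \text{ a.s.},\qquad \e\sup_{N\geq2}|\widetilde H_N-H|^p<\infty\ \text{ for all }p\geq1.
\end{equation}

\vskip0.3cm
{\it Step 2}. We estimate $U^*:=\sup_NU_N$ and $W^*:=\sup_NW_N$ by means of the following lemma.

\begin{Lem}\label{l3}
Fix $r\in\{1,2\}$ and $p\geq1$. For each $N\geq2$ and each $r$-element set $J\subset\{1,\ldots,N\}$, let $w_N(J)\geq0$ be a measurable function of $(X_i)_{i\in J}$. Put
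$$
w^*:=\sup_{N,J}w_N(J),\qquad Z:=\sup_N\max_{\mathcal{M}}\sum_{J\in\mathcal{M}}w_N(J),
$$
where $\mathcal{M}$ ranges over the families of pairwise disjoint $r$-element subsets of $\{1,\ldots,N\}$. If $Z<\infty$ a.s.\ and $\e(w^*)^p<\infty$, then $\e Z^p<\infty$.
\end{Lem}

Take $r=1$ and $w_N(\{j\})=Y_j/N$. Then $Z<\infty$ a.s.\ by the strong law, and for $p>1$
$$
\e(w^*)^p\leq1+\sum_j\e\alpha_j(Y)^p\leq1+C_p\e Y^p.
$$
In view of \eqref{U},
\begin{equation}\label{Up}
\e(U^*)^p<\infty\quad\text{if }\ p>1\ \text{ and }\ \e Y^p<\infty.
\end{equation}
The smaller weights $Y_j\ind\{Y_j\leq j\}/N$ do not exceed 1. By Lemma \ref{l3} the corresponding supremum $Z_1$ has all moments finite, and \eqref{U} yields
\begin{equation}\label{Usplit}
U_N\leq Y_1+Y_2+Z_1+\sum_{j\leq N}\alpha_j(Y_j).
\end{equation}

Next take $r=2$ and $w_N(\{i,j\})=(L_{ij}-a_N)^+/N$. By \eqref{BC}, for large $N$ every sum over disjoint pairs is at most $\frac1N\sum_{i\leq N}h(X_i)$. Thus $Z<\infty$ a.s. Each edge of $\Gamma_N$ accounts for at most two terms of $W_N$. It meets at most $2D-2$ other edges, so a greedy coloring splits the edges into at most $2D$ families of disjoint pairs. Therefore
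\begin{equation}\label{edges}
W_N\leq2\sum_{J\text{ edge of }\Gamma_N}w_N(J)\leq4DZ.
\end{equation}
Moreover, $w^*\leq\sup_{i<j}L_{ij}/j$. For $p\geq1$, $p\neq2$, this gives
$$
\e(w^*)^p\leq1+\sum_jj\,\e\alpha_j(L)^p=1+\e\Big(L^p\sum_{j<L}j^{1-p}\Big)\leq1+C_p\e L^{\max\{p,2\}}.
$$
Since $\e L^2<\infty$, we obtain
\begin{equation}\label{Wp}
\e(W^*)^p<\infty\quad\text{if }\ 1\leq p<2,\ \text{ or if }\ p>2\ \text{ and }\ \e L^p<\infty.
\end{equation}
Finally, the weights $w_N(\{i,j\})\ind\{L_{ij}\leq j\}$, $i<j\leq N$, do not exceed 1. Apply the coloring and Lemma \ref{l3} to these weights, and bound each remaining weight in \eqref{edges} by $L_{ij}/N$. We get a variable $Z_2$ with all moments finite such that, for all $N\geq2$,
\begin{equation}\label{Wsplit}
W_N\leq Z_2+2S_N',\qquad S_N':=\sum_{i<j\leq N}\frac jN\,\alpha_j(L_{ij}).
\end{equation}

\vskip0.3cm
{\it Step 3}. Combine \eqref{dec}, \eqref{as}, \eqref{Usplit} and \eqref{Wp} with $p=1$. By \eqref{harm}, for $2\leq m\leq\infty$,
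\begin{equation}\label{up1}
\e\sup_{2\leq N\leq m}|H_N-H|\leq C+d\sum_{j\leq m}\e\alpha_j(Y)\leq C+d\,\e G_m(Y).
\end{equation}

\begin{Lem}\label{l4}
Under {\normalfont (D)}, $\kappa_1(\infty)<\infty$ if and only if $\e G(Y)<\infty$. If these quantities are infinite, then $\kappa_1(m)\sim2\,\e G_m(Y)\to\infty$ as $m\to\infty$.
\end{Lem}

If $\kappa_1(\infty)<\infty$, then \eqref{up1} with $m=\infty$ provides an integrable majorant. Statement 1) follows from \eqref{as} by dominated convergence.

\vskip0.3cm
{\it Step 4}. Let $\kappa_1(\infty)=\infty$. For $m>k\geq\max\{n,3\}$ consider the rule
$$
\tau:=\min\big(\{j>k:Y_j>j\}\cup\{m\}\big)\in\mathcal{T}(n,m)
$$
and the disjoint events
$$
F_j:=\{Y_j>j\}\cap\{Y_i\leq\max\{i,k\}\text{ for all }i<j\},\qquad k<j\leq m.
$$
The second event in this intersection is independent of $Y_j$. Its probability is at least
$$
q_k:=\Big(1-k\p(Y>k)-\sum_{i>k}\p(Y>i)\Big)^+,
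$$
and $q_k\to1$ because $\e Y<\infty$.

On $F_j$ we have $\tau=j$ and $Y_j>Y_i+1$ for all $i<j$. By \eqref{geom},
$$
U_\tau\geq\frac{Y_j-1-a_j}j\geq(1-2k^{-3/4})\,\alpha_j(Y_j)\quad\text{on }F_j.
$$
Put $\theta_k:=q_k(1-2k^{-3/4})$. Summing over $j$ and using \eqref{harm} we get $\e U_\tau\geq\theta_k\e G_m(Y)-C_k$. The other two terms of \eqref{dec} have integrable suprema by \eqref{as} and \eqref{Wp}. Hence
$$
d\,\theta_k\e G_m(Y)-C_k\leq b(n,m)\leq\e\max_{n\leq N\leq m}|H_N-H|\leq d\,\e G_m(Y)+C.
$$
Divide by $\e G_m(Y)$, let $m\to\infty$, and then let $k\to\infty$. As $\theta_k\to1$, Lemma \ref{l4} gives statement 2). $\square$

\vskip0.3cm
{\it Proof of Corollary \ref{cor2}}. All our examples are built from numbers $t_l$ and $p_l$ satisfying
\begin{equation}\label{par}
t_0=0,\quad t_{l+1}\geq t_l+2,\qquad 0<p_l\leq\frac{2^{-l}}{t_l}\ \ (l\geq1),\qquad p_0=1-\sum_{l\geq1}p_l.
\end{equation}
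Note that $p_0\geq\frac12$ and $\sum_lp_lt_l\leq1$.

Fix a unit vector $u$. Let $f=p_l/V_d$ on the ball $B_l:=B(e^{t_l}u,1)$, $l\geq0$, and $f=0$ elsewhere. These balls are disjoint, and $\log^+\|x\|\leq t_l+1$ on $B_l$. So $f$ is a bounded density, (D) holds and $Q_f(\frac12,1)<\infty$. For $x\in B_l$ and $r\leq1$ the set $B(x,r)\cap B_l$ contains a ball of radius $r/2$. Thus $m_f(x,1)\geq2^{-d}p_l/V_d$ and $T_f(\frac12,1)\leq C\sum_lp_l^{1/2}<\infty$. For $l\geq1$ the distance between $B_0$ and $B_l$ equals $e^{t_l}-3\geq e^{t_l-1}$, whence
\begin{equation}\label{ex1}
\kappa_1(m)\geq\frac12\sum_{l\geq1}p_lG_m(t_l-1).
\end{equation}

The function $\widetilde\Theta(t):=t+\sup_{s\leq t+2}\Theta(s)$ is $o(G(t))$. For $l\geq1$ choose $t_l\geq t_{l-1}+2$ with $\widetilde\Theta(t_l)\leq2^{-l}G(t_l)$, and put $p_l:=1/G(t_l)$. Then \eqref{par} holds, and $\kappa_1(\infty)=\infty$ by \eqref{ex1}. On the other hand, $\Theta(t)\leq C(1+t^2)$, so \eqref{geom} and Lemma \ref{l2} give
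$$
\e\Theta(|\log\rho(X_1,X_2)|)\leq C(1+\e L^2)+2\sum_{l\geq0}p_l\widetilde\Theta(t_l)<\infty.
$$
It remains to apply statement 2) of Theorem \ref{th1}. $\square$

\section{Proofs of Theorems 2 and 3}

We begin with Theorem \ref{th2}. By \eqref{as} and \eqref{Up}, the variable $R^*:=\sup_N|\widetilde H_N-H|+dU^*$ is square integrable. In view of \eqref{dec},
\begin{equation}\label{red}
|H_N-H+dW_N|\leq R^*,\qquad N\geq2.
\end{equation}
So only $W_N$ has to be studied.

\vskip0.3cm
{\it Step 1}. For a pair $J=\{i,j\}$ with $i<j$ write $\beta_J:=\alpha_j(L_{ij})$. We claim that
\begin{equation}\label{off}
\sum_{J\neq J'}\e\beta_J\beta_{J'}<\infty,
\end{equation}
where $J$ and $J'$ range over all two-element subsets of $\mathbb{N}$.

First, $\sum_J\e\beta_J\leq\sum_j\e L\,\ind\{L>j\}\leq\e L^2$. By independence, disjoint $J$ and $J'$ contribute at most $(\e L^2)^2$.

Now consider $J$ and $J'$ with a common element $i$. For $t>i$,
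$$
\sum_{j\neq i}\alpha_{\max\{i,j\}}(t)\leq t\Big(1+\log\frac ti\Big)\leq4t^{5/4}i^{-1/4},
$$
and for $t\leq i$ the sum vanishes. Since $\sum_{i<t}i^{-1/2}\leq2\sqrt t$, the total contribution of intersecting pairs is at most
\begin{gather*}
16\,\e\Big(L_{12}^{5/4}L_{13}^{5/4}\sum_{i<\min\{L_{12},L_{13}\}}i^{-1/2}\Big)\leq64\,\e\big(L_{12}^{5/4}L_{13}^{7/4}\,\ind\{L_{13}\leq L_{12}\}\big).
\end{gather*}
By \eqref{s2} and the bound $\psi(s)\leq C/s$,
$$
\e\big(L_{13}^{7/4}\,\ind\{L_{13}\leq L_{12}\}\,\big|\,X_1,X_2\big)\leq\frac74\int_0^{L_{12}}s^{3/4}\psi(s)\,ds\leq CL_{12}^{3/4}.
$$
Thus this contribution is at most $C\e L^2$, and \eqref{off} is proved.

\vskip0.3cm
{\it Step 2}. We derive the upper bounds. For the variable $S_N'$ from \eqref{Wsplit},
$$
\e(S_N')^2=\sum_{j\leq N}\frac{j-1}{N^2}\,\e L^2\ind\{L>j\}+\sum_{\substack{J,J'\subset\{1,\ldots,N\}\\ J\neq J'}}\frac{\max J\,\max J'}{N^2}\,\e\beta_J\beta_{J'}.
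$$
The first sum tends to zero because $\e L^2<\infty$. The second tends to zero by \eqref{off} and dominated convergence. Since $|H_N-H|\leq R^*+dZ_2+2dS_N'$, the family $\{(H_N-H)^2\}$ is uniformly integrable. Now \eqref{as} gives $\e(H_N-H)^2\to0$.

For $N\leq m\leq\infty$ we have $S_N'\leq S_m:=\sum_{\max J\leq m}\beta_J$. Note that $j\alpha_j(t)^2=t\alpha_j(t)$. By \eqref{off} and \eqref{harm},
$$
\e S_m^2\leq C+\sum_{j\leq m}\e L\alpha_j(L)\leq C+\tfrac12\kappa_2(m).
$$
Writing $\|\cdot\|_2$ for the norm in $L^2(\p)$, we arrive at
\begin{equation}\label{up2}
\Big\|\sup_{2\leq N\leq m}|H_N-H|\Big\|_2\leq C+d\sqrt{2\kappa_2(m)}.
\end{equation}
With $m=\infty$, this bound and \eqref{as} prove statement 1).

\vskip0.3cm
{\it Step 3}. Let $\kappa_2(\infty)=\infty$ and $m>k\geq n$. Call a pair $\{i,j\}$ with $i<j$ {\it close} if $j>k$ and $L_{ij}>j$. We stop when the first close pair appears:
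$$
\tau:=\min\big(\{j>k:\rho_j(j)<e^{-j}\}\cup\{m\}\big)\in\mathcal{T}(n,m).
$$
Let $F_J$ be the event that $J$ is close and no other pair in $\mathbb{N}$ is close. These events are disjoint.

Fix $J=\{i,j\}$ with $i<j$ and $k<j\leq m$. Given $X_i$ and $X_j$, the conditional probability that some other pair is close does not exceed
$$
\varepsilon_k:=\sum_{l>k}l\,\p(L>l)+2\sup_{l>k}l\psi(l)+2\sum_{l>k}\psi(l).
$$
The first term accounts for the pairs disjoint from $J$. By \eqref{s2}, the second accounts for the pairs that share their larger element with $J$, and the third for those that share their smaller element with $J$. This bound is uniform in $X_i$ and $X_j$, and $\varepsilon_k\to0$ by Lemma \ref{l2}. Take $k$ so large that $\varepsilon_k<1$.

On $F_J$ one has $\tau=j$, and both $\rho_i(j)$ and $\rho_j(j)$ are at most $e^{-L_{ij}}$. Therefore
$$
W_\tau\geq\frac{2(L_{ij}-a_j)}j\geq2(1-k^{-3/4})\beta_J\quad\text{on }F_J.
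$$
Conditioning on $X_i$ and $X_j$ gives $\e\beta_J^2\,\ind\{F_J\}\geq(1-\varepsilon_k)\e\beta_J^2$. Put
$$
\theta_k':=(1-k^{-3/4})^2(1-\varepsilon_k)(1-k^{-1}).
$$
There are $j-1\geq(1-k^{-1})j$ pairs with larger element $j$. Summation and \eqref{harm} yield
$$
\e W_\tau^2\geq4\theta_k'\sum_{k<j\leq m}\e L\alpha_j(L)\geq2\theta_k'\kappa_2(m)-C_k.
$$
By \eqref{red}, $\|H_\tau-H\|_2\geq d\|W_\tau\|_2-\|R^*\|_2$. As $\kappa_2(m)\to\infty$, it follows that
$$
\liminf_{m\to\infty}\frac{v(n,m)}{2d^2\kappa_2(m)}\geq\theta_k'.
$$
The right side tends to 1 as $k\to\infty$. Since $v(n,m)\leq\e\max_{n\leq N\leq m}(H_N-H)^2$, comparison with \eqref{up2} proves statement 2). $\square$

\vskip0.3cm
{\it Proof of Theorem \ref{th3}}. By \eqref{geom}, $\e(\log^+\rho(X_1,X_2))^p$ is finite exactly when $\e Y^p$ is. This gives the equivalence asserted in 2). Statement 1) now follows from \eqref{dec}, \eqref{as}, \eqref{Up} and \eqref{Wp} by dominated convergence.

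Suppose that $\e Y^p=\infty$. Fix distinct values of $X_2,\ldots,X_N$. For all large $\|X_1\|$ we have $H_N\geq\frac dNY_1-c$, where $c$ depends on $N$ and the fixed values. Hence $\e|H_N|^p=\infty$ by the Fubini theorem.

Suppose finally that $\e Y^p<\infty$ and $\e L^p=\infty$. The first two terms in \eqref{dec} have finite $p$-th moments, whereas $W_N\geq(L-a_N)^+/N$. Again $\e|H_N|^p=\infty$. $\square$

\vskip0.3cm
{\it Proof of Corollary \ref{cor3}}. 1) The assumptions imply (D) and $A:=\e\Psi(h(\xi))<\infty$. By the Markov inequality, $\Psi(s)\p(h(\xi)>s)\leq A$. Hence \eqref{s3} gives
\begin{gather*}
\e L^2\log^+L\leq3\int_0^\infty s\log(e+s)\,\p(L>s)\,ds\\
\leq C+3A\int_0^\infty\sqrt{\log(e+s)}\,\p(h(\xi)>s)\,ds\leq C+3A^2.
\end{gather*}
Thus $\kappa_2(\infty)<\infty$ and Theorem \ref{th2} applies.

2) Given numbers satisfying \eqref{par}, take disjoint cubes $\Delta_l$ of volume $p_le^{-t_l}$, $l\geq0$. Their side lengths are summable, so they can be placed in a bounded set. Let $f=e^{t_l}$ on $\Delta_l$ and $f=0$ elsewhere. Then $\log^+f(\xi)=t_l$ with probability $p_l$, and (D) holds. The diameter of $\Delta_l$ is at most $\sqrt d\,e^{-t_l/d}$, which does not exceed $e^{-t_l/(2d)}$ for $l\geq l_0(d)$. Consequently,
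\begin{equation}\label{ex2}
\kappa_2(m)\geq\frac1{2d^2}\sum_{l\geq l_0}p_l^2t_l^2\,\ell_m\Big(\frac{t_l}{2d}\Big).
\end{equation}
For $l\geq1$ choose $t_l\geq t_{l-1}+2$ with $t_l+\Theta(t_l)\leq2^{-l}\Psi(t_l)$, and put $p_l:=1/\Psi(t_l)$. Then \eqref{par} holds and $\sum_lp_l\Theta(t_l)<\infty$. For $m=\infty$ the terms of the series in \eqref{ex2} tend to 1, so $\kappa_2(\infty)=\infty$. Both conclusions follow from Theorem \ref{th2}. $\square$

\vskip0.3cm
{\it Proof of Corollary \ref{cor4}}. The ratio $\ell_m(t)/\log m$ is at most 1 and tends to zero for each $t$. Under (D) both $\e|\log\rho(X_1,X_2)|$ and $\e L^2$ are finite. By dominated convergence $\kappa_1(m)$ and $\kappa_2(m)$ are $o(\log m)$, and Theorems \ref{th1} and \ref{th2} give the upper bounds.

Given $\delta_m\to0$, choose integers $m_1<m_2<\ldots$ with $\log m_l\geq8^l$ and $\delta_{m_l}\leq8^{-l}$. Put $t_l:=2dm_l$ and $p_l:=2^{-l}/t_l$ for $l\geq1$, so that \eqref{par} holds. For the density on the balls $B_l$, inequality \eqref{ex1} gives $\kappa_1(m_l)\geq2^{-l-2}\log m_l$. For the density on the cubes $\Delta_l$, inequality \eqref{ex2} gives $\kappa_2(m_l)\geq4^{-l}(2d^2)^{-1}\log m_l$ for large $l$. Both lower bounds tend to infinity, and so do their ratios to $\delta_{m_l}\log m_l$. It remains to use statement 2) of Theorems \ref{th1} and \ref{th2}. $\square$

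\section{Appendix}

{\it Proof of Lemma \ref{l1}}. We use the standard cone argument (see, e.g., \cite{BiD}). Let $x_1,\ldots,x_N$ be arbitrary points, not necessarily distinct, and fix $j$. Consider the indices $i\neq j$ such that $\rho(x_i,x_j)<\rho(x_i,x_l)$ for all $l\neq i,j$. For two such indices $i$ and $i'$,
$$
\rho(x_i,x_{i'})>\max\{\rho(x_i,x_j),\rho(x_{i'},x_j)\}.
$$
So the vectors $x_i-x_j$ and $x_{i'}-x_j$ are nonzero and form an angle greater than $\pi/3$. By compactness of the sphere the number of such indices is at most $D-1$ for some $D=D(d)$. The bound on the degrees follows.

Regard $\widetilde H_N$ as a function on $(\mathbb{R}^d)^N$, with $\varphi_N(\log0):=-a_N$. Moving $x_j$ can change only the $j$-th term and the terms whose indices have the above property before or after the move. There are at most $2D$ such terms, so $\widetilde H_N$ changes by at most $c:=4dDa_N/N$. The inequality of \cite{McD} states that a function of $N$ independent arguments with this property deviates from its mean by more than $t$ with probability at most $2\exp\{-2t^2/(Nc^2)\}$. This is the required bound. $\square$

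\vskip0.3cm
{\it Proof of Lemma \ref{l2}}. If $\lambda(x,y)>\max\{s,h(x)\}$, then $\rho(x,y)<e^{-s}$ and $f(x)<\rho(x,y)^{-d/2}$. So the probability in \eqref{s1} is at most
$$
\int_{\|z\|<e^{-s}}\|z\|^{-d/2}\,dz=2V_de^{-ds/2}.
$$
Inequality \eqref{s2} follows at once. If $L>s$, then either $h(X_1)$ and $h(X_2)$ both exceed $s$, or $L>\max\{s,h(X_i)\}$ for some $i\in\{1,2\}$. Independence and \eqref{s1} now give \eqref{s3}.

Under (D), $\e h(\xi)<\infty$, so $\psi$ is integrable. As $\psi$ is nonincreasing, $s\psi(s)\leq2\int_{s/2}^s\psi(t)\,dt$. The right side is bounded and tends to zero as $s\to\infty$. Hence $\int_0^\infty s\psi^2(s)\,ds<\infty$, and $\e L^2<\infty$ by \eqref{s3}. $\square$

\vskip0.3cm
{\it Proof of Lemma \ref{l3}}. We first show that
\begin{equation}\label{HJ}
\p(Z>48t)\leq\p(w^*>t)+2\,\p(Z>t)^2,\qquad t>0.
\end{equation}
For $I\subset\mathbb{N}$ define $Z(I)$ in the same way as $Z$, using only sets $J\subset I$. Then $Z(I)\leq Z$, and for fixed $I$ the variables $Z(I)$ and $Z(\mathbb{N}\setminus I)$ are independent. Now let $I$ contain each integer with probability $\frac12$, independently of the other integers and of the sample. Conditioning on $I$ we get
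\begin{equation}\label{split}
\p\big(Z(I)>t,\ Z(\mathbb{N}\setminus I)>t\big)\leq\p(Z>t)^2.
\end{equation}

Next fix a realization of the sample with $Z>48t$ and $w^*\leq t$. There are $N$ and a disjoint family $\mathcal{M}$ with $S:=\sum_{J\in\mathcal{M}}w_N(J)>48t$. The events $\{J\subset I\}$, $J\in\mathcal{M}$, are independent and have probability $\theta=2^{-r}\geq\frac14$. So the sum of $w_N(J)$ over those $J\in\mathcal{M}$ that lie in $I$ has mean $\theta S$ and variance at most $\theta(1-\theta)tS$. By the Chebyshev inequality, the probability that this sum is at most $\theta S/2$ does not exceed
$$
\frac{4(1-\theta)t}{\theta S}\leq\frac{12t}S<\frac14.
$$
The same holds for $\mathbb{N}\setminus I$, and $\theta S/2>t$. Thus the event in \eqref{split} has conditional probability at least $\frac12$ for each such realization. This proves \eqref{HJ}.

As $Z<\infty$ a.s., there is $t_0>0$ with $\p(Z>t_0)\leq\frac14\,48^{-p}$. Multiply \eqref{HJ} by $pt^{p-1}$ and integrate over $(0,a)$ to obtain
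$$
48^{-p}\,\e\min\{Z,48a\}^p\leq\e(w^*)^p+2t_0^p+\tfrac12\,48^{-p}\,\e\min\{Z,a\}^p.
$$
The last term is at most half of the left side, which is finite. Subtracting it and letting $a\to\infty$ we get $\e Z^p<\infty$. $\square$

\vskip0.3cm
{\it Proof of Lemma \ref{l4}}. We have $\kappa_1(m)=\e G_m(\log^+\rho(X_1,X_2))+\e G_m(L)$, and $\e G_m(L)\leq\e L^2<\infty$. Almost everywhere $0\leq G_m'(t)\leq1+\log^+t$, so $0\leq G_m(t+1)-G_m(t)\leq1+t$ for $t\geq0$. The first inequality in \eqref{geom} now gives
$$
\kappa_1(m)\leq2\,\e G_m(Y)+C.
$$
For $R>0$ apply the second inequality in \eqref{geom} on the disjoint events $\{Y_1\leq R,\ Y_2>R+1\}$ and $\{Y_2\leq R,\ Y_1>R+1\}$. It yields
$$
\kappa_1(m)\geq2\,\p(Y\leq R)\big(\e G_m(Y)-G(R+1)-\e Y\big).
$$
Both assertions follow on letting first $m\to\infty$, by monotone convergence, and then $R\to\infty$. $\square$

\end{document}
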